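# A Trichotomy for Direct Sums in List Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Shaeiri (2025) showed that a transductive online learner with lists of size $L$ can keep its number of mistakes bounded exactly when the Level-constrained $(L+1)$-Branching dimension is finite. Let $\mathrm K(\mathcal C)$ be the least such $L$ for a class $\mathcal C$. We ask how $\mathrm K$ behaves when several tasks are learned together, and we find that it is not multiplicative. If two classes need lists of sizes $k_1,k_2\ge2$, the possible list sizes for their direct sum are exactly the integers from $2\max\{k_1,k_2\}$ to $k_1k_2$. For $n$ copies of a class with finite $\mathrm K$, we prove a trichotomy: the list size is $1$, $\Theta(\mathrm W^n)$, or $\Theta(n\mathrm W^n)$, where $\mathrm W\ge2$ is always an integer. Both results follow from a new invariant, the set of schedules of a class. It determines the list size of every direct sum exactly, and we characterize the sets of schedules of all classes with finite $\mathrm K$.

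## 1. Introduction

A list learner may name several labels, and it succeeds if one of them is correct. Such learners are central to the characterization of multiclass PAC learnability (Brukhim et al., 2022). They have since been studied in the PAC model (Charikar & Pabbaraju, 2023), the online model (Moran et al., 2023), and the transductive online model (Hanneke & Shaeiri, 2025). In each model, the first thing to determine about a task is how long the lists must be.

Consider a technician whose visits for the season are booked in advance. At each visit, a machine needs one part from an unlimited catalogue. Suppose that carrying 100 well-chosen parts keeps the number of failed visits bounded, however long the season is, and that 99 parts do not. Now let every visit involve two such machines, and let parts come in sealed kits with one part for each machine. Clearly $100^2$ kits are enough. The two machines are unrelated, so one might expect that nothing less will do. We show that 200 kits can be enough, and that 199 never are.

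Formally, the combined task is the *direct sum* of two concept classes. We answer the following questions about it.

- Given the list sizes that two classes need for bounded mistakes, what list size can their direct sum need?
- How can the list size grow with the number of copies of one class?

To our knowledge, neither question has been considered before. The immediate bounds are the maximum and the product of the individual list sizes.

The phenomenon is specific to the constant regime of Hanneke and Shaeiri's trichotomy. The list size needed for sublinear mistakes is multiplicative (Proposition B.1). So is the list size needed for bounded mistakes when the label space is finite (Proposition B.2).

### 1.1. Related Work

**Transductive Online Learning.** The model is due to Ben-David et al. (1997). Its three mistake rates were identified by Hanneke et al. (2023) for finite label spaces, by Hanneke et al. (2024b) for arbitrary label spaces, and by Hanneke and Shaeiri (2025) for lists. Chase et al. (2025) determined the largest gap between the transductive and standard models for binary classes. Hanneke and Wang (2026) studied universal multiclass rates. These works concern a single task.

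**Direct Sums.** Hanneke et al. (2024a) used direct sums to study list sample compression, and asked how list sizes behave under this operation in the PAC setting. Their question prompted ours. More et al. (2026) studied agnostic PAC rates of direct sums.

**Techniques.** The tree coloring lemma that we use is standard. So is the idea of extracting thresholds from a deep tree, which goes back to Shelah (see Hodges, 1997; Alon et al., 2019). Our depth-first trees are a variant of the indifferent trees of Bousquet et al. (2023). Our construction gives each concept a private label that identifies it, a device used by Hanneke et al. (2024b) and in Proposition C.5 of Hanneke and Shaeiri (2025).

### 1.2. Overview of the Main Results

#### 1.2.1. Different Tasks

Write $\mathrm K(\mathcal C)$ for the least list size that permits a bounded number of mistakes, and $\otimes$ for the direct sum.

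**Theorem 1.1.** *Let $k_1,\dots,k_n\ge2$ be integers. If $\mathrm K(\mathcal C_i)=k_i$ for every $i$, then*
$$2^{n-1}\max_i k_i\;\le\;\mathrm K(\mathcal C_1\otimes\dots\otimes\mathcal C_n)\;\le\;\prod_i k_i .$$
*For every choice of the $k_i$, both bounds are attained. For $n=2$, every integer between them is attained.*

The saving comes from timing. After revealing a label, the adversary can force more mistakes only where the announced sequence still splits the remaining concepts. To profit fully from a *pair* of labels, it needs such splits in both tasks in the same rounds. If the labels of each task must take turns, few pairs can be served.

#### 1.2.2. Many Copies of One Task

**Theorem 1.2.** *Let $\mathrm K(\mathcal C)<\infty$. If $\mathrm K(\mathcal C)=1$, then $\mathrm K(\mathcal C^{\otimes n})=1$ for all $n$. Otherwise, the integer $\mathrm W=\mathrm W(\mathcal C)$ of Definition 2.5 satisfies $2\le \mathrm W\le\mathrm K(\mathcal C)$, and*
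$$\mathrm K(\mathcal C^{\otimes n})\in\Theta(\mathrm W^n)\qquad\text{or}\qquad \mathrm K(\mathcal C^{\otimes n})\in\Theta(n\mathrm W^n).$$
*Moreover, for all integers $2\le q<k$ there are classes $\mathcal C,\mathcal C'$ such that, for all $n\ge1$,*
$$\mathrm K(\mathcal C^{\otimes n})=kq^{n-1},\qquad \mathrm K(\mathcal C'^{\otimes n})=q^n+n(k-q)q^{n-1}.$$

#### 1.2.3. Schedules

A *schedule* is a word that records an order in which the labels of an instance can take turns, recursively and to any depth. Theorem 3.1 shows that the schedules of a direct sum are obtained by writing schedules of its factors one above the other. It also characterizes the possible sets of schedules. The main constraint is that a class with $2\le\mathrm K<\infty$ has every two-letter word as a schedule. This is the source of the factor 2 in Theorem 1.1. Given Theorem 3.1, both results reduce to counting the distinct columns of a matrix.

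### 1.3. Organization

Section 2 gives the definitions, and Section 3 develops the theory of schedules. Sections 4 and 5 prove Theorems 1.1 and 1.2, and Section 6 concludes. Appendix A contains the two longer proofs about schedules. Appendix B gives the multiplicative cases and a further example.

## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

Let $[s]=\{1,\dots,s\}$. The nodes of the $s$-ary tree of depth $r$ are the strings over $[s]$ of length at most $r$. Strings of length $r$ are leaves, and the others are internal. We write $v\sqsubseteq u$, and say that $u$ is *below* $v$, if $v$ is a prefix of $u$. We write $\prec$ for the depth-first order, that is, the lexicographic order in which a string precedes its extensions. The nodes below $v$ form a $\prec$-interval that starts at $v$.

A *word* is a finite sequence of length at least two. Its number of letters is its number of distinct entries, and a *run* is a maximal constant stretch. We identify words that differ by a one-to-one renaming of letters.

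A *reindexing* of $w_1\cdots w_s$ is a word $w_{f(1)}\cdots w_{f(s')}$ with $f:[s']\to[s]$ nondecreasing. Thus a reindexing deletes some entries and repeats others in place. A set of words is *closed* if it contains all reindexings of its members.

### 2.2. List Transductive Online Learning Framework

Let $\mathcal C\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal C$ and $\mathcal X$ nonempty. The adversary announces $x_1,\dots,x_T\in\mathcal X$. In round $t$, a deterministic learner outputs at most $L$ labels and then sees $y_t$. It makes a mistake if $y_t$ is not in its list. Some $c\in\mathcal C$ must satisfy $c(x_t)=y_t$ for all $t$.

**Definition 2.1** (Critical List Size). $\mathrm K(\mathcal C)$ is the least $L\ge1$ for which the minimax number of mistakes is bounded independently of $T$. It is $\infty$ if there is no such $L$.

**Definition 2.2** (Direct Sum; Hanneke et al., 2024a). The class $\mathcal C_1\otimes\mathcal C_2$ consists of the maps $(x_1,x_2)\mapsto(c_1(x_1),c_2(x_2))$ with $c_i\in\mathcal C_i$. The direct sum of $n$ copies of $\mathcal C$ is denoted by $\mathcal C^{\otimes n}$.

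### 2.3. Combinatorial Complexity Parameters

Consider a perfect $q$-ary tree with one instance for each level and a label on each edge, in which every root-to-leaf path is consistent with a concept of $\mathcal C$. Call a node *branching* if its $q$ outgoing labels are distinct. The *Level-constrained $q$-Branching dimension* is the supremum of the $R$ for which some such tree has at least $R$ branching nodes on every root-to-leaf path.

**Fact 2.3** (Hanneke & Shaeiri, 2025, Theorem 1.1). *For $q\ge2$, the minimax number of mistakes with lists of size $q-1$ is bounded if and only if this dimension is finite.*

**Definition 2.4** (Depth-first Tree). Let $s\ge2$. A *depth-first tree* for $\mathcal C$ is an $s$-ary tree with an instance $x_v$ at each internal node $v$ and a concept $c_\ell\in\mathcal C$ at each leaf $\ell$, such that

> **(DF)** whenever $v$ is internal and $v\prec u$, all concepts at leaves below $u$ agree on $x_v$.

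In particular, the concepts below the child $vi$ give $x_v$ a common label $y_{v,i}$. The *word at $v$* is $y_{v,1}\cdots y_{v,s}$.

**Definition 2.5** (Schedules). A word $w$ is a *schedule* of $\mathcal C$ if there are depth-first trees for $\mathcal C$ of every depth with the word $w$ at all internal nodes. The set of schedules is $\Lambda(\mathcal C)$. Further, $\mathrm W(\mathcal C)$ is the supremum of the $q$ for which every word with at most $q$ letters is a schedule.

Constant words are always schedules, since one concept may be placed at all leaves. The part of a depth-first tree below a node is again a depth-first tree, so arbitrarily large depths suffice in Definition 2.5.

## 3. The Structure of Schedules

**Theorem 3.1.**

1. *$\mathrm K(\mathcal C)$ is the supremum of the number of letters of a schedule of $\mathcal C$.*
2. *$\Lambda(\mathcal C_1\otimes\mathcal C_2)$ consists exactly of the words $(u_1,v_1)\cdots(u_s,v_s)$ with $u\in\Lambda(\mathcal C_1)$ and $v\in\Lambda(\mathcal C_2)$ of the same length.*
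3. *A set $\Lambda$ of words equals $\Lambda(\mathcal C)$ for some class with $2\le\mathrm K(\mathcal C)<\infty$ if and only if it is closed, its words have a bounded number of letters, and it contains every word with at most two letters.*

*Proof.* A word with at least $q\ge2$ letters has $12\cdots q$ as a reindexing. Hence part 1 follows from Lemmas 3.4 and 3.5. Part 2 is Lemma 3.6. In part 3, necessity follows from Lemma 3.4, part 1, and Lemma A.1. Sufficiency follows from Lemma A.2 and part 1. $\square$

Call a matrix *admissible* for $\mathcal C_1,\dots,\mathcal C_n$ if it has $n$ rows and its $i$-th row is a schedule of $\mathcal C_i$. Parts 1 and 2 give an exact formula.

**Corollary 3.2.** *$\mathrm K(\mathcal C_1\otimes\dots\otimes\mathcal C_n)$ is the supremum of the number of distinct columns of an admissible matrix.*

### 3.1. Subtrees

Let $\varphi$ map one tree into another, sending leaves to leaves and internal nodes to internal nodes, and preserving $\sqsubseteq$ and $\prec$. Pulling back instances and concepts along $\varphi$ preserves (DF).

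A *subtree* is the image of such a map between $s$-ary trees that also satisfies $\varphi(v)i\sqsubseteq\varphi(vi)$ for all internal $v$ and all $i$. Passing to a subtree preserves the words at the retained nodes.

**Lemma 3.3.** *If the internal nodes of an $s$-ary tree of depth at least $mr$ are colored with $m$ colors, some subtree of depth $r$ has all its internal nodes of one color.*

*Proof.* We show, by induction on $r_1+\dots+r_m$, that a tree of at least this depth has, for some $i$, a subtree of color $i$ and depth $r_i$. If some $r_i$ is zero, take a leaf. Otherwise, let the root have color $i$. Apply the induction hypothesis below each child, with $r_i$ decreased by one. If some child returns another color, we are done. If all return color $i$, join their subtrees at the root. $\square$

**Lemma 3.4.** *$\Lambda(\mathcal C)$ is closed.*

*Proof.* Let $w$ be a schedule of length $s$, and let $f:[s']\to[s]$ be nondecreasing. Choose strings $z_1\prec\dots\prec z_{s'}$ over $[s]$ of a common length $h$. Map the $s'$-ary tree of depth $r$ into the $s$-ary tree of depth $(h+1)r$ by replacing each symbol $i$ with the string $f(i)z_i$. These strings increase with $i$, so the map preserves $\sqsubseteq$ and $\prec$. Pulling back a depth-first tree with word $w$ gives one with word $w_{f(1)}\cdots w_{f(s')}$. $\square$

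### 3.2. Schedules and List Size

**Lemma 3.5.** *For $q\ge2$, we have $\mathrm K(\mathcal C)\ge q$ if and only if $12\cdots q\in\Lambda(\mathcal C)$.*

*Proof.* Suppose that $12\cdots q$ is a schedule, and take a corresponding tree of depth $r$. The adversary announces its instances in the order $\prec$. It keeps a current node $u$, initially the root. On $x_v$ with $v\prec u$, it answers with the common label of the concepts below $u$. On $x_u$, it answers with the label of a child that is missing from the learner's list, and moves to that child. Once it reaches a leaf, it follows the concept there. This forces $r$ mistakes against lists of size $q-1$. Hence $\mathrm K(\mathcal C)\ge q$.

Conversely, suppose that $\mathrm K(\mathcal C)\ge q$, and fix $R$. By Fact 2.3, there is a level-constrained tree, with instances $x_1,x_2,\dots$, that has at least $R$ branching nodes on every path. Descend to a branching node, and repeat below each of its children, to depth $R$. Give each resulting leaf a concept consistent with a full path through it.

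We obtain a $q$-ary tree of depth $R$. Each internal node $v$ has a *time* $t(v)$, namely its original level, and times increase along paths. The concepts below $v$ agree on $x_t$ for all $t<t(v)$, and the children of $v$ give distinct labels to $x_{t(v)}$. It therefore suffices to find deep subtrees in which, after reordering children, the times of internal nodes strictly increase along $\prec$.

We show that depth $R_r$ yields such a subtree of depth $r$, where $R_1=1$ and $R_{r+1}=1+qR_r$. The case $r=1$ is trivial. For the inductive step, form $q$ *slabs* below each child of the root. The first slab consists of the top $R_r$ levels. A node of largest time in a slab lies in its last level. The next slab consists of the top $R_r$ levels below a child of that node. Thus all times in a slab exceed all times in the preceding slab.

For $j=1,\dots,q$, choose among the unused children of the root the one whose $j$-th slab ends earliest, and select that slab. The slab selected at step $j+1$ starts after the $j$-th slab of the same child ends. Hence it starts after the slab selected at step $j$ ends. Apply the induction hypothesis inside the selected slabs, extend their leaves down to leaves of the whole tree, and order the children of the root as they were chosen. $\square$

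### 3.3. Schedules of a Direct Sum

**Lemma 3.6.** *Part 2 of Theorem 3.1 holds.*

*Proof.* Take depth-first trees of equal depth with words $u$ and $v$. Pair their instances node by node and their concepts leaf by leaf. The result is a depth-first tree for the direct sum with word $(u_1,v_1)\cdots(u_s,v_s)$.

Conversely, take a depth-first tree for the direct sum with word $w$. Its two coordinate projections satisfy (DF). Color each internal node by the pair of words that it has in the projections. Up to renaming, there are finitely many words of length $s$. By Lemma 3.3, we obtain monochromatic trees of every depth, and one color $(u,v)$ occurs for arbitrarily large depths. Then $u$ and $v$ are schedules, and pairing their entries gives $w$. $\square$

## 4. Direct Sums of Different Tasks

Theorem 1.1 is the combination of the following two lemmas.

### 4.1. Lower and Upper Bounds

**Lemma 4.1.** *The inequalities of Theorem 1.1 hold.*

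*Proof.* Row $i$ of an admissible matrix has at most $k_i$ letters, which gives the upper bound.

For the lower bound, let $k_1$ be the largest $k_i$. List $[k_1]\times[2]^{n-1}$ in lexicographic order as the columns of a matrix. The first row is a reindexing of $12\cdots k_1$, and the other rows have two letters. By Theorem 3.1, the matrix is admissible. $\square$

### 4.2. Tightness

For $2\le q\le k\le m$, let $\Lambda(q,k,m)$ consist of two kinds of words:

- words with at most $q$ letters;
- words with at most $k$ letters and at most $m$ runs.

Reindexing increases neither the number of letters nor the number of runs. By Theorem 3.1, this is the set of schedules of a class $\mathcal C(q,k,m)$, and that class has $\mathrm K=k$.

**Lemma 4.2.** *Both bounds of Theorem 1.1 are attained. For $n=2$, so is every integer between them.*

*Proof.* For the classes $\mathcal C(k_i,k_i,k_i)$, any matrix that lists $\prod_i[k_i]$ is admissible. This attains the upper bound.

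Next, take the classes $\mathcal C(2,k_i,k_i)$, and put $k=\max_i k_i$. Suppose that $j$ rows of an admissible matrix have more than two letters. Each of them has at most $k$ runs. So the columns split into at most $1+j(k-1)$ intervals on which all these rows are constant. The number of distinct columns is therefore at most
$$\bigl(1+j(k-1)\bigr)2^{n-j}\le k\,2^{n-1}.\tag{1}$$
For $j=0$ this uses $k\ge2$, and for $j\ge1$ it uses $1+j(k-1)\le jk\le2^{j-1}k$. This attains the lower bound.

Finally, let $k_1\le k_2$ and $2k_2\le N\le k_1k_2$. Since $N\ge k_1+k_2-1$, we can write $N=N_1+\dots+N_{k_1}$ with $N_1=k_2$ and $1\le N_a\le k_2$. List $N$ distinct pairs from $[k_1]\times[k_2]$ in $k_1$ groups. Group $a$ consists of $N_a$ pairs with first coordinate $a$. For $a>1$, it starts with the second coordinate on which group $a-1$ ended.

Consecutive pairs differ in exactly one coordinate. Hence the two rows of the resulting matrix have $m_1\ge k_1$ and $m_2\ge k_2$ runs, with $m_1+m_2-1=N$. This matrix is admissible for $\mathcal C(2,k_1,m_1)$ and $\mathcal C(2,k_2,m_2)$.

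Now consider any matrix admissible for these two classes. If one row has at most two letters, there are at most $2k_2\le N$ distinct columns. Otherwise, the bounds on runs allow at most $m_1+m_2-1=N$. So the direct sum has $\mathrm K=N$. $\square$

## 5. Direct Sums of Many Copies

*Proof of Theorem 1.2.* If $\mathrm K(\mathcal C)=1$, all schedules are constant, and Corollary 3.2 gives the claim. Otherwise, Theorem 3.1 gives $2\le\mathrm W\le\mathrm K(\mathcal C)$. The two rates follow from Lemmas 5.2, 5.3, and 5.4, and the examples are in Lemma 5.5. $\square$

In Sections 5.1 to 5.3, let $k=\mathrm K(\mathcal C)\ge2$, and write all schedules over $[k]$. For $A\subseteq[k]$, call a sequence *$(A,j)$-rich* if it can be cut into $j$ consecutive pieces that each contain all of $A$. Such a sequence contains every sequence over $A$ of length at most $j$ as a subsequence.

**Lemma 5.1.** *Let $q\ge2$. A sequence over $[k]$ that is not $(A,j)$-rich for any $A$ of size $q$ can be cut into at most $j2^{k+1}$ pieces with fewer than $q$ letters each.*

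*Proof.* From left to right, cut off longest pieces with fewer than $q$ letters. Any two consecutive pieces together contain at least $q$ letters. If there were $j2^{k+1}$ pieces, they would form $j2^k$ disjoint consecutive pairs. Some $j$ of these pairs would contain the same set $A$ of size $q$, making the sequence $(A,j)$-rich. $\square$

### 5.1. Lower Bound $\mathrm W^n$ and Upper Bound $n\mathrm W^n$

**Lemma 5.2.** *We have $\mathrm K(\mathcal C^{\otimes n})\ge\mathrm W^n$ and $\mathrm K(\mathcal C^{\otimes n})\in\mathcal O(n\mathrm W^n)$.*

*Proof.* Any matrix that lists $[\mathrm W]^n$ is admissible, which gives the lower bound.

Some word with $\mathrm W+1$ letters is not a schedule. Let $j$ be its length. Since $\Lambda(\mathcal C)$ is closed, no schedule is $(A,j)$-rich with $|A|=\mathrm W+1$. By Lemma 5.1, each row of an admissible matrix can be cut into at most $j2^{k+1}$ pieces with at most $\mathrm W$ letters. All these cuts together divide the columns into at most $nj2^{k+1}$ intervals. Each interval has at most $\mathrm W^n$ distinct columns. $\square$

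One condition decides which bound is correct. Say that $\mathcal C$ has a *detour* if, for every $j$, some schedule has the form $u\,a\,u'$, where

- $u$ is $(A,j)$-rich and $u'$ is $(A',j)$-rich, for sets $A,A'$ of size $\mathrm W$, which may coincide;
- $a$ is a single letter outside $A$.

### 5.2. Lower Bound $n\mathrm W^{n-1}$

**Lemma 5.3.** *If $\mathcal C$ has a detour, then $\mathrm K(\mathcal C^{\otimes n})\ge n\mathrm W^{n-1}$.*

*Proof.* Assume $n\ge2$, and take $u\,a\,u'$ as above with $j=n\mathrm W^{n-1}$. List columns in $n$ phases, where phase $i$ lists
$$(A')^{i-1}\times\{a\}\times A^{n-i}.$$
Row $i$ consists of at most $j$ entries from $A$, then repetitions of $a$, then at most $j$ entries from $A'$. It is therefore a reindexing of $u\,a\,u'$, and the matrix is admissible. Columns from phases $i<i'$ differ in row $i'$, because $a\notin A$. So all columns are distinct. $\square$

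### 5.3. Upper Bound $\mathrm W^n$

**Lemma 5.4.** *If $\mathcal C$ has no detour, then $\mathrm K(\mathcal C^{\otimes n})\in\mathcal O(\mathrm W^n)$.*

*Proof.* Fix $j$ for which the detour condition fails. Call a sequence *rich* if it is $(A,j)$-rich for some $A$ of size $\mathrm W$.

Write each schedule as $w^-w^0w^+$. Here $w^-$ is the shortest rich prefix, or the whole word if there is none. Next, $w^+$ is the shortest rich suffix of the remainder, or the whole remainder if there is none. If $w^0$ is nonempty, both $w^-$ and $w^+$ are rich. Say that $w^-$ is $(A,j)$-rich. For each entry $a$ of $w^0$, the word $w^-aw^+$ is a schedule, so $a\in A$ by the choice of $j$. Thus $w^0$ has at most $\mathrm W$ letters.

Each of $w^-$ and $w^+$ is not rich after removing at most one end entry. By Lemma 5.1 and $\mathrm W\ge2$, each can be cut into at most $j2^{k+1}+1$ pieces with at most $\mathrm W-1$ letters. Keep $w^0$ as one piece. In this way every schedule receives at most $M=j2^{k+2}+2$ cuts.

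Cut every row of an admissible matrix like this, and consider the intervals of columns between consecutive cuts. The *defect* of an interval is the number of rows in which it lies outside $w^0$. An interval of defect $h$ has at most $(\mathrm W-1)^h\mathrm W^{n-h}$ distinct columns.

Consider the first and last intervals of defect $h$. A row that is inside its piece $w^0$ at both has no cut between them. At most $2h$ rows are not of this kind. Hence there are at most $2hM+1$ intervals of defect $h$, and
$$\mathrm K(\mathcal C^{\otimes n})\le\mathrm W^n\sum_{h\ge0}(2hM+1)\Bigl(1-\frac1{\mathrm W}\Bigr)^h .$$
The series converges and does not depend on $n$. $\square$

### 5.4. Both Rates Occur

**Lemma 5.5.** *The classes $\mathcal C$ and $\mathcal C'$ of Theorem 1.2 exist.*

*Proof.* Take $\mathcal C=\mathcal C(q,k,k)$. The lexicographic listing of $[k]\times[q]^{n-1}$ is admissible. As in (1), an admissible matrix in which $j$ rows have more than $q$ letters has at most $(1+j(k-1))q^{n-j}\le kq^{n-1}$ distinct columns.

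For $\mathcal C'$, consider the words over $[k]$ in which the entries from $\{q,\dots,k\}$ appear in nondecreasing order. Up to renaming, they form a closed set that contains all words with at most two letters. Let $\mathcal C'$ have this set of schedules.

Put $A_h=[q-1]\cup\{q+h\}$ for $0\le h\le k-q$. A schedule draws its entries first from $A_0$, then from $A_1$, and so on. Hence the columns of an admissible matrix lie in the union of the boxes $A_{h_1}\times\dots\times A_{h_n}$ along a monotone lattice path from $(0,\dots,0)$ to $(k-q,\dots,k-q)$. Conversely, listing these boxes in order gives an admissible matrix.

The first box has $q^n$ elements. Each of the $n(k-q)$ unit steps introduces one new letter in one row, and so adds exactly $q^{n-1}$ new columns. $\square$

## 6. Conclusion, Discussion, and Future Directions

The list size needed for bounded mistakes on a direct sum is not determined by the list sizes of its factors. It is determined by their schedules. Together with Proposition B.1 and the trichotomy of Hanneke and Shaeiri, Corollary 3.2 gives the mistake rate of a direct sum at every list size. The list size per task, $\lim_n\mathrm K(\mathcal C^{\otimes n})^{1/n}$, is an integer whenever it is finite, and it can equal 2 however large $\mathrm K(\mathcal C)$ is.

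We have determined when the number of mistakes is bounded, but our Ramsey-type arguments give poor estimates of the bound. It would be interesting to know how many mistakes the shortest lists cost, compared with product lists. We also do not know whether $\mathrm K(\mathcal C^{\otimes n})/(n\mathrm W^n)$ always converges.

## A. Characterization Proofs

### A.1. Two-letter Words Are Unavoidable

**Lemma A.1.** *If $2\le\mathrm K(\mathcal C)<\infty$, then every word with two letters is a schedule of $\mathcal C$.*

*Proof.* Let $k=\mathrm K(\mathcal C)$. A *threshold system* of size $N$ consists of instances $z_1,\dots,z_N$, concepts $c_1,\dots,c_N\in\mathcal C$, and labels $\alpha_i\ne\beta_i$ such that
$$c_j(z_i)=\alpha_i\ \text{ for } j\le i,\qquad c_j(z_i)=\beta_i\ \text{ for } j>i.$$

**Step 1: there are threshold systems of every size.** Suppose that there is none of size $N$. In this step, a *tree* means a binary depth-first tree with word $12$. By Lemma 3.5, there are trees of every depth. We prove the following claim by induction on $r$.

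> Every sufficiently deep tree has a sequence of its instances on which the adversary can force $r$ mistakes against lists of size $k$, using only concepts of the tree.

The claim contradicts $\mathrm K(\mathcal C)=k$. It is trivial for $r=0$, so assume it for $r$. Put $J=kN$, and let $\mathcal T_0$ be a very deep tree. For $j=1,\dots,J$, do the following.

1. Let $\mathcal F_j$ and $\mathcal S_j$ be the parts of $\mathcal T_{j-1}$ below the first and second children of its root. The construction ensures $\mathcal F_j\subseteq\mathcal F_i$ for $i\le j$. By (DF), each instance of $\mathcal F_j$ therefore receives a single label from each of $\mathcal S_1,\dots,\mathcal S_j$.
2. Color each internal node of $\mathcal F_j$ by the pattern of equalities among these $j$ labels. Use Lemma 3.3 to find a deep monochromatic subtree $\mathcal U_j$.
3. Let $z_j$ be the instance at the root of $\mathcal U_j$, and let $\alpha_j$ be its label under $\mathcal S_j$. One child of that root has a label $\beta_j\ne\alpha_j$. Let $\mathcal T_j$ be the part of $\mathcal U_j$ below that child.

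The numbers of rounds and colors depend only on $J$. So if $\mathcal T_0$ is deep enough, all rounds can be completed and the induction hypothesis applies to every $\mathcal S_j$.

Write $j\sim j'$ if $\mathcal S_j$ and $\mathcal S_{j'}$ give $z_J$ the same label. Both $z_i$ and $z_J$ are instances of $\mathcal U_i$. Hence, for $j\le i$ with $j\sim i$, the tree $\mathcal S_j$ gives $z_i$ the label $\alpha_i$. For $j>i$, it gives $z_i$ the label $\beta_i$, because $\mathcal S_j\subseteq\mathcal T_i$. An equivalence class with $N$ members would thus give a threshold system of size $N$. So all classes are smaller, and there are more than $k$ of them.

The adversary announces $z_J$, followed by the sequences that the induction hypothesis gives for $\mathcal S_J,\mathcal S_{J-1},\dots,\mathcal S_1$, in this order. It picks $j$ such that the label of $z_J$ under $\mathcal S_j$ is missing from the first list, and answers with that label.

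For $i>j$, the instances of $\mathcal S_i$ lie in $\mathcal F_j$, so all concepts of $\mathcal S_j$ agree on them. The adversary answers with these common labels. It then forces $r$ further mistakes within $\mathcal S_j$, and finishes with any consistent concept. This proves the claim for $r+1$.

**Step 2: thresholds give all two-letter words.** Let $w\in\{1,2\}^s$ be nonconstant, and take a threshold system of size $N=s^r$. We assign an interval $P_v\subseteq[N]$ to each node of the $s$-ary tree of depth $r$, starting with $[N]$ at the root.

Cut $P_v$ into $s$ equal intervals. Give the leftmost ones to the children $vi$ with $w_i=1$, and the others to the children with $w_i=2$. Let $t(v)$ be the last index in an interval of the first kind, and put $x_v=z_{t(v)}$. A leaf with interval $\{j\}$ receives the concept $c_j$.

If $v\prec u$, then $P_u$ either lies in the interval of one child of $v$ or is disjoint from $P_v$. In neither case does it contain both $t(v)$ and $t(v)+1$. Hence (DF) holds, and the word at every internal node is $w$. $\square$

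### A.2. Realizing a Set of Schedules

**Lemma A.2.** *Let $\Lambda$ be a closed set of words with at most $k$ letters that contains all words with at most two letters. Then $\Lambda=\Lambda(\mathcal C)$ for a class with countable instance and label spaces.*

*Proof.* **Construction.** The class has one *component* for each depth $r\ge1$ and each word $w=w_1\cdots w_s\in\Lambda$, written over $[k]$. The instances of the component are the internal nodes of its own copy of the $s$-ary tree of depth $r$. It has one concept $c_\ell$ for each leaf $\ell$.

Each concept has a *private label* $\star_\ell\notin[k]$ that no other concept uses. It takes this label on all instances of other components. On its own component,
$$c_\ell(v)=\begin{cases}\star_\ell,&\text{if }\ell\prec v,\\ w_i,&\text{if }vi\sqsubseteq\ell,\\ w_s,&\text{otherwise.}\end{cases}$$
For fixed $v$ and leaves $\ell\succ v$, we can therefore write
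$$c_\ell(v)=w_{h_v(\ell)},\quad\text{where } h_v \text{ is nondecreasing along }\prec.\tag{2}$$

**Every word of $\Lambda$ is a schedule.** Let $v\prec u$ in one component. If $vi\sqsubseteq u$, all leaves below $u$ give $v$ the label $w_i$. If $u$ is not below $v$, they all give it the label $w_s$. So the component is itself a depth-first tree of depth $r$ with word $w$.

**Every schedule belongs to $\Lambda$.** Let $w'$ be a schedule of length $s'$. We may assume that it has at least three letters. Take a depth-first tree of depth 3 with word $w'$. Write $z_a$ for the instance at its internal node $a$, and $V_a$ for the set of concepts below $a$.

The concepts of $V_a$ do not all agree on $z_a$. In particular, $V_a$ has at least two members, so a label shared by all of them is not private. Identifying concepts with their leaves in the construction, we obtain from (DF):

> $(\ast)$ If $a'\prec a$ are internal, every $\ell\in V_a$ lies in the component of $z_{a'}$ and satisfies $z_{a'}\prec\ell$.

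Taking $a'$ to be the root shows that all concepts of the tree lie in one component. Let $w=w_1\cdots w_s$ be its word. For $i\in[s']$, let $\ell_i$ be the $\prec$-first member of $V_i$. It suffices to show that $\ell_1\preceq\dots\preceq\ell_{s'}$. Indeed, (2) applied to the root instance then shows that $w'$ is a reindexing of $w$.

Suppose instead that $\ell_{i+1}\prec\ell_i$ for some $i$. Let $a$ be the node $i$ or one of its children. Then $a$ is internal and precedes the node $i+1$. By $(\ast)$, the instance $z_a$ lies in our component, and $z_a\prec\ell_{i+1}\prec\ell_i$. Hence no member of $V_i$ gives $z_a$ a private label.

Since $V_a$ is not constant on $z_a$, some $\ell\in V_a$ gives it a label other than $w_s$. This $\ell$ lies below $z_a$. As $z_a\prec\ell_i\preceq\ell$, the leaf $\ell_i$ also lies below $z_a$. Thus all these instances $z_a$ are ancestors of $\ell_i$.

Put $v=z_i$, and let $vj$ be the child of $v$ that leads to $\ell_i$. The word $w'$ has at least three letters. So the node $i$ has a child $a$ such that $V_a$ gives $v$ a label $y\notin\{w_j,w_s\}$. Every member of $V_a$ then lies below $v$ but not below $vj$. There are three possible positions for the ancestor $z_a$ of $\ell_i$.

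- If $z_a$ is a proper ancestor of $v$, all leaves below $v$ agree on it.
- If $z_a=v$, all members of $V_a$ give it the label $y$.
- If $z_a$ is below $vj$, no member of $V_a$ is below it. Their labels on it are not private, so they all equal $w_s$.

In each case $V_a$ is constant on $z_a$, a contradiction. $\square$

## B. Multiplicative Cases and Examples

**Proposition B.1.** *The least list size that permits $o(T)$ mistakes is multiplicative under direct sums.*

*Proof.* By Theorem 1.1 of Hanneke and Shaeiri (2025), this list size is the supremum of the arities $q$ for which the class has arbitrarily deep level-constrained $q$-ary trees with every node branching. (Arity 1 is always available.) The level-by-level product of a $q_1$-ary and a $q_2$-ary tree of this kind is a $q_1q_2$-ary one for the direct sum. This gives the lower bound. For the upper bound, predict the Cartesian product of the two learners' lists. It errs only when one of them does. $\square$

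**Proposition B.2.** *If $\mathcal C$ has a finite label space $\mathcal Y$, then $\mathrm W(\mathcal C)=\mathrm K(\mathcal C)$. Consequently, $\mathrm K(\mathcal C\otimes\mathcal C')=\mathrm K(\mathcal C)\,\mathrm K(\mathcal C')$ for every class $\mathcal C'$.*

*Proof.* Let $k=\mathrm K(\mathcal C)$. The first assertion is trivial for $k=1$, so let $k\ge2$. For $V\subseteq\mathcal C$, let $\lambda(V)$ be its $k$-ary Littlestone dimension. Moran et al. (2023) showed that this is the optimal deterministic mistake bound in the standard online model with lists of size $k-1$. A standard online learner is also a transductive one, so $\lambda(\mathcal C)=\infty$.

The quantity $\lambda+1$ is subadditive under unions. To learn $V\cup V'$, run the learner for $V$ until it makes $\lambda(V)+1$ mistakes, and then start the learner for $V'$.

Fix a word $w$ over $[k]$ of length $s$. We show by induction on $r$ that every $V$ with sufficiently large $\lambda(V)$ has a depth-first tree of depth $r$ with word $w$. The case $r=0$ is trivial.

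For the step, the root of a deep Littlestone tree gives an instance $x$ and distinct labels $y_1,\dots,y_k$ such that all the classes $V_i=\{c\in V:c(x)=y_{w_i}\}$ have large $\lambda$. For $i=1,\dots,s$ in turn, build a tree of depth $r$ in $V_i$. Then shrink each later $V_j$ to a subclass whose members agree on the fewer than $s^r$ instances just used. By subadditivity, this can be done while dividing $\lambda(V_j)+1$ by at most $|\mathcal Y|^{s^r}$. So all $s$ trees can be built, and joining them below $x$ gives the required tree of depth $r+1$.

Hence $\mathrm W(\mathcal C)=k$. For any integer $k'\le\mathrm K(\mathcal C')$, list $[k]\times[k']$ sorted by the second coordinate, repeating the column if there is only one. This matrix is admissible, and Corollary 3.2 gives the second assertion. $\square$

Finally, no fixed number of copies reveals the list size per task.

**Proposition B.3.** *For all $k\ge3$ and $N\ge1$, some class has $\mathrm K(\mathcal C^{\otimes n})=k^n$ for all $n\le N$, and yet $\mathrm W(\mathcal C)=2$.*

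*Proof.* Take $\mathcal C(2,k,k^N)$. For $n\le N$, each row of a listing of $[k]^n$ has at most $k^N$ runs, so the listing is admissible. A word with three letters and more than $k^N$ runs is not a schedule. $\square$
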